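\documentclass[10pt,twocolumn,letterpaper]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{A stride by any other name:\\ How much proof does removing it take?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Striding is a standard part of convolutional networks, yet Kong and
Lucey showed that it is not needed for evaluation: every all
convolutional net has an equivalent with unit strides, acting on a
reshaped input. Their proof develops a calculus of sub-sampled
four-dimensional tensors and rebuilds the network by backward
induction. This paper gives a proof with one line of arithmetic.
Specifically, we keep every neuron and every weight, and change only
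the names of the neurons. Each position is divided by the product of
the strides still to come. The quotient is the new position, and the
remainder joins the channel label. The forward pass is untouched, and
under the new names every layer has stride one. The argument recovers
the filters, channel counts and parameter sharing of the original
construction, and allows biases, zero padding and arbitrary image sizes.
\end{abstract}

\section{Introduction}
A layer of a Convolutional Neural Network (CNN) is an ordinary neural
layer whose weights are tied~\cite{lecun}. Its stride describes the
tying. With stride $s$, the weight from position $j$ to position $i$
depends only on $j-si$ and on the two channels. We call a network
\emph{non-striding} if $s=1$ in every layer.

Kong and Lucey~\cite[Theorem~2]{kong} proved that every all
convolutional net has a non-striding counterpart with the same output.
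Their construction gives more than existence. Depth and activations are
preserved, each new feature map is a reshape of the old one, and the
new filters are sub-sampled shifts of the old filters, whatever the
size of the image. We regard all of this as part of the theorem.

\begin{figure}[t]
\[
\left[\begin{array}{cc|cc|cc|cc}
h_0&h_1&h_2&h_3&0&0&0&0\\ \hline
0&0&h_0&h_1&h_2&h_3&0&0\\ \hline
0&0&0&0&h_0&h_1&h_2&h_3
\end{array}\right]
\]
\caption{One matrix with two readings, after~\cite[Figure~1]{kong}. If
the columns are eight positions with one channel, the stride is two. If
they are four positions with two channels, the stride is one.}
\label{fig:teaser}
\end{figure}

Does one need to build a second network and compare two forward passes?
One does not. Which part of a neuron's index counts as position, and
which as channel, is a matter of naming, and the stride depends on that
choice (Figure~\ref{fig:teaser}). It is therefore enough to choose good
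names and inspect a single weight.

\smallskip
\noindent\textbf{Contributions:}
\begin{itemize}
\item We prove the theorem of Kong and Lucey by renaming neurons. The
proof uses only division with remainder. It rearranges no sums and
does not rebuild the network layer by layer.
\item We read the filter sizes and the parameter sharing off the same
formula, and we treat feature maps whose sizes are not multiples of the
strides, a case left implicit in~\cite{kong}.
\end{itemize}

\section{Related Work}
Splitting a signal by the residue of its index is the polyphase
decomposition of multirate signal processing~\cite{vaidyanathan}. Two
of its consequences are classical. A filter followed by decimation is a
multi-input filter of the polyphase components, and an ordinary filter
acting on blocks of samples is a multi-input, multi-output filter, as
studied by Vaidyanathan and Mitra~\cite{mitra}. In deep learning,
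Brosch and Tam~\cite{brosch} used the rearrangement to reduce strided
convolutions to stride one. It is now called space-to-depth, and is the
inverse of the sub-pixel shuffle of Shi \emph{et al.}~\cite{shi}.

Kong and Lucey~\cite{kong} carried the reduction through a whole all
convolutional net in the sense of Springenberg \emph{et
al.}~\cite{springenberg}. Their proof uses four properties of
convolutional tensors, a lemma on sub-sampled convolutions, a
single-layer theorem, a rule for composing sampling functions, and an
induction from the last layer to the first.

More recently, Su \emph{et al.}~\cite{su} expressed a strided layer
through the $z$-transforms of polyphase components, in order to design
orthogonal layers. Stier~\cite[Proposition~4]{stier} used
space-to-depth to remove the stride from the first convolution of a
shallow CNN. Both reductions concern one strided layer, and we know of
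no later published proof of the theorem for deep nets.

The theorem and the resulting architecture below are due to Kong and
Lucey, and the index arithmetic is that of the polyphase decomposition.
What we offer is the shorter argument, which applies this arithmetic to
the names in one fixed network instead of to operators on signals.

\section{Prerequisite: Convolution as Tied Weights}
We first fix notation. Positions are elements of $\ZZ^2$, and
$[m]=\{0,\dots,m-1\}^2$.

\begin{definition}
(Network): A network has sets of neurons $V_0,\dots,V_L$. Its input is
a feature map $X^{(0)}:V_0\to\RR$, and layer $\ell$ computes, for
$v\in V_\ell$,
\begin{equation}
X^{(\ell)}(v)=\eta_\ell\Big(b_\ell(v)+\!\!\sum_{u\in V_{\ell-1}}\!\!
w_\ell(v,u)\,X^{(\ell-1)}(u)\Big),
\label{eq:forward}
\end{equation}
where $\eta_\ell:\RR\to\RR$ is any activation. The output is $X^{(L)}$.
\end{definition}

\begin{definition}
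\label{def:conv}
(Convolution layer): Let the neurons of each $V_\ell$ be named by
distinct pairs $(i,c)$, where $i$ is a position and $c$ belongs to a
finite set of $C_\ell$ channels. A layer is a convolution layer with
stride $s$ if its bias depends only on the channel and its weights are
\begin{equation}
w\big((i,c),(j,d)\big)=H_{c,d}(j-si)
\label{eq:tied}
\end{equation}
for finitely supported filters $H_{c,d}:\ZZ^2\to\RR$. A network made of
such layers is an all convolutional net.
\end{definition}

With these weights, the sum in Equation~\ref{eq:forward} is the usual
$\sum_{d,t}H_{c,d}(t)X(si+t,d)$, where absent neurons count as zero. In
an unpadded $k\times k$ layer, as used in~\cite{kong}, the filters are
supported on $[k]$ and the output positions are those whose windows fit
in the input. Zero padding only shifts the support and changes the set
of output positions. We assume nothing about which positions are
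present, so both cases are covered.

\begin{definition}
(Renaming): For an integer $m\ge1$, renaming by $m$ is the change of
names
\begin{equation}
(mi+r,\;c)\;\longmapsto\;\big(i,\;(r,c)\big),\qquad r\in[m].
\end{equation}
Each neuron keeps its bias and each connection keeps its weight.
\end{definition}

By division with remainder, this is a bijection between old and new
names. A feature map listed under the new names is its space-to-depth
reshape: channel $(r,c)$ holds the entries of channel $c$ on the grid
$r+m\ZZ^2$. Renaming by $1$ changes nothing, once we identify the
channel $(0,c)$ with $c$.

\section{Renaming Stride out of a Convolution}
The only calculation in the proof is the following one.

\begin{theorem}
\label{thm:layer}
Take a convolution layer with stride $s$, and any $m\ge1$. Rename its
outputs by $m$ and its inputs by $sm$. Then it is a convolution layer
with stride one and filters
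\begin{equation}
\tilde H_{(r,c),(q,d)}(t)=H_{c,d}(smt+q-sr),
\label{eq:filter}
\end{equation}
where $r\in[m]$ and $q\in[sm]$.
\end{theorem}
\begin{proof}
The output $(i,(r,c))$ and the input $(j,(q,d))$ were formerly at
positions $mi+r$ and $smj+q$. Since
\begin{equation}
(smj+q)-s(mi+r)=sm(j-i)+q-sr,
\label{eq:key}
\end{equation}
the weight between them is $\tilde H_{(r,c),(q,d)}(j-i)$, by
Equation~\ref{eq:tied}. This filter has finite support because
$H_{c,d}$ does, and the bias still depends only on $c$.
\end{proof}

The case $m=1$ is the familiar single-layer
reduction~\cite[Theorem~1]{kong}. Leaving $m$ free costs nothing, and
it is what allows consecutive layers to fit together.

\section{Renaming Stride out of a CNN}
Consider first a one-dimensional example with two layers. The second
has stride two, so its inputs are renamed by $2$. These are the outputs
of the first layer, which has, say, stride one and filter
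$(h_0,h_1,h_2)$. If its inputs are also renamed by $2$, its weight
matrix is partitioned as
\[
\left[\begin{array}{cc|cc|cc}
h_0&h_1&h_2&0&0&0\\
0&h_0&h_1&h_2&0&0\\ \hline
0&0&h_0&h_1&h_2&0\\
0&0&0&h_0&h_1&h_2
\end{array}\right].
\]
The blocks are constant along diagonals, so this is a two-channel
convolution with stride one. In general, each feature map is renamed by
the product of the strides that follow it.

\begin{theorem}[Kong and Lucey]
\label{thm:main}
Given an all convolutional net with strides $s_1,\dots,s_L$, let
\[
S_\ell=s_{\ell+1}\cdots s_L,\qquad S_L=1.
\]
There is a non-striding all convolutional net with the same depth and
activations, and with $S_\ell^2C_\ell$ channels at level $\ell$, that
has the following property. For every input $X^{(0)}$, when it is fed
the reshape of $X^{(0)}$ by $S_0$, its $\ell$-th feature map is the
reshape of $X^{(\ell)}$ by $S_\ell$. In particular, its output is
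exactly $X^{(L)}$. Its filters are given by Equation~\ref{eq:filter}
with $s=s_\ell$ and $m=S_\ell$, and so do not depend on the image or
its size.
\end{theorem}
\begin{proof}
Rename every $V_\ell$ by $S_\ell$. Equation~\ref{eq:forward} does not
refer to names, so every neuron computes the value it computed before,
and the output neurons keep their names because $S_L=1$. Since
$S_{\ell-1}=s_\ell S_\ell$, Theorem~\ref{thm:layer} with $m=S_\ell$
shows that layer $\ell$ now has stride one and the stated filters.
\end{proof}

\section{Discussion and Implication}
The proof is now complete. In this section we compare it with the
alternatives, and then draw its consequences for parameters and array
shapes.

The polyphase results of Section~2 already suggest a shorter route than
that of~\cite{kong}. Writing $P_m$ for the space-to-depth operator, one
shows that (i) a convolution with stride $s$ is $P_s$ followed by a
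unit-stride convolution; (ii) $P_m$ can be moved ahead of a unit-stride
convolution by changing the filters; (iii) $P_m$ commutes with the
activation; and (iv) $P_mP_s=P_{ms}$ up to the order of channels. An
induction then moves all the reshapes to the input, and for finite
images the boundaries must be followed along the way. In our proof, (i)
and (ii) are the cases $m=1$ and $s=1$ of Equation~\ref{eq:key}. The
other steps do not arise. No operator is moved past another, each
neuron is renamed once, and no neuron is added or removed at a boundary.

The reading of striding as parameter sharing~\cite{kong} is visible in
Equation~\ref{eq:filter}. For fixed $r$, the map
$(t,q)\mapsto smt+q-sr$ is a bijection from $\ZZ^2\times[sm]$ to
$\ZZ^2$. Hence each filter coefficient of layer $\ell$ occurs exactly
$S_\ell^2$ times in the new filters, once for each $r$, and all other
new coefficients are zero.

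The same formula shows how the filters shrink. From here on, sizes are
stated along one axis and apply to each axis separately.

\begin{property}
\label{prop:size}
If the filters of layer $\ell$ are supported on
$\{0,\dots,k_\ell-1\}$, then its new filters are supported on
$\{0,\dots,K_\ell-1\}$, where
\begin{equation}
K_\ell=1+\Big\lceil\frac{k_\ell-s_\ell}{S_{\ell-1}}\Big\rceil
\le\Big\lceil\frac{k_\ell}{s_\ell}\Big\rceil .
\end{equation}
\end{property}
\begin{proof}
Write $k,s,m$ for $k_\ell,s_\ell,S_\ell$. A non-zero coefficient
requires $0\le smt+q-sr\le k-1$ with $0\le q<sm$ and $0\le r<m$. Thus
$-sm<smt<k-s+sm$, that is, $0\le t\le\lceil(k-s)/(sm)\rceil$. In the
stated inequality, both sides equal $1$ if $k\le s$, and otherwise
$(k-s)/(sm)\le k/s-1$.
\end{proof}

Suppose next that $X^{(\ell)}$ occupies positions $0,\dots,n_\ell-1$.
If each $S_\ell$ divides $n_\ell$, the new feature maps are ordinary
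arrays of size $n_\ell/S_\ell$, with or without zero padding in the
layers. Otherwise the channels of a new feature map differ in size by
at most one, exactly as the sub-sampled maps of~\cite{kong} do.
Theorem~\ref{thm:main} holds as it stands, and an implementation may
store such channels in a common array with the absent entries held at
zero. For the unpadded nets of~\cite{kong}, even that precaution is
unnecessary.

\begin{property}
\label{prop:array}
Let the original net be unpadded, and let
$N=n_L+\sum_{\ell=1}^L(K_\ell-1)$. Crop or zero-extend the image at the
bottom and right to size $S_0N$, and reshape it by $S_0$. Applying the
new layers as ordinary unpadded unit-stride layers with filter sizes
$K_\ell$ then returns $X^{(L)}$.
\end{property}
\begin{proof}
Extend the image by zeros to the quadrant $\ZZ_{\ge0}^2$, and run both
nets with this quadrant as the set of positions in every channel.
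Renaming takes quadrants to quadrants, so the two infinite outputs
agree by Theorem~\ref{thm:main}. An unpadded layer reads only windows
lying inside its input. Given an upper-left corner of its infinite
input, it therefore returns an upper-left corner of its infinite
output. The two finite nets thus return corners of the same array, of
sizes $n_L$ and $N-\sum_\ell(K_\ell-1)=n_L$.
\end{proof}

Finally, Equation~\ref{eq:key} holds coordinate by coordinate, so the
proof works in any dimension and with different strides along different
axes. It also allows skip connections. A convolutional connection from
$V_\ell$ to a later $V_{\ell'}$, with the matching stride
$S_\ell/S_{\ell'}$, acquires stride one by the same calculation with
$m=S_{\ell'}$.

\section{A Toy Example}
As a check by hand, we apply the formulas to the modified LeNet
of~\cite{kong}, which has a $28\times28$ input and four convolution
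layers. Table~\ref{tab:lenet} lists the result. Its last three rows
agree with the unit-stride architecture in~\cite[Tables~1 and~2]{kong}.
Property~\ref{prop:array} gives $N=4+1+0+2+0=7$ and $S_0N=28$, so the
image needs neither cropping nor extension. The fully connected part of
the network receives $X^{(4)}$ unchanged.

\begin{table}[t]
\centering
\small
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Level $\ell$ & 0 & 1 & 2 & 3 & 4\\ \hline
Stride $s_\ell$ & -- & 1 & 2 & 1 & 2\\
Filter size $k_\ell$ & -- & 5 & 2 & 5 & 2\\
Channels $C_\ell$ & 1 & 20 & 20 & 50 & 50\\
Map size $n_\ell$ & 28 & 24 & 12 & 8 & 4\\ \hline
Renamed by $S_\ell$ & 4 & 4 & 2 & 2 & 1\\ \hline
Filter size $K_\ell$ & -- & 2 & 1 & 3 & 1\\
Channels $S_\ell^2C_\ell$ & 16 & 320 & 80 & 200 & 50\\
Map size $n_\ell/S_\ell$ & 7 & 6 & 6 & 4 & 4\\ \hline
\end{tabular}
\caption{The modified LeNet before and after renaming.}
\label{tab:lenet}
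\end{table}

\section{Conclusion}
A strided all convolutional net and the non-striding net of Kong and
Lucey consist of the same neurons, joined by the same weights, under
two systems of names. Seen this way, their forward passes agree
automatically, and the theorem reduces to the identity in
Equation~\ref{eq:key}. The smaller filters, the additional channels and
the sharing of parameters all follow from that identity.

{\small
\begin{thebibliography}{9}

\bibitem{brosch}
T.~Brosch and R.~Tam.
Efficient training of convolutional deep belief networks in the
frequency domain for application to high-resolution 2D and 3D images.
\emph{Neural Computation}, 27(1), 2015.

\bibitem{kong}
C.~Kong and S.~Lucey.
Take it in your stride: Do we need striding in CNNs?
arXiv:1712.02502, 2017.

\bibitem{lecun}
Y.~LeCun, L.~Bottou, Y.~Bengio, and P.~Haffner.
Gradient-based learning applied to document recognition.
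\emph{Proceedings of the IEEE}, 86(11), 1998.

\bibitem{shi}
W.~Shi \emph{et al.}
Real-time single image and video super-resolution using an efficient
sub-pixel convolutional neural network.
In \emph{CVPR}, 2016.

\bibitem{springenberg}
J.~T. Springenberg, A.~Dosovitskiy, T.~Brox, and M.~Riedmiller.
Striving for simplicity: The all convolutional net.
arXiv:1412.6806, 2014.

\bibitem{stier}
J.~Stier.
Trading width for depth: Exact and approximate serialization of shallow
neural networks into deep narrow networks, with an extension to
convolutional architectures.
arXiv:2612.05557, 2026.

\bibitem{su}
J.~Su, W.~Byeon, and F.~Huang.
Scaling-up diverse orthogonal convolutional networks with a paraunitary
framework.
arXiv:2106.09121, 2021.

\bibitem{vaidyanathan}
P.~P. Vaidyanathan.
\emph{Multirate Systems and Filter Banks}.
Prentice Hall, 1993.

\bibitem{mitra}
P.~P. Vaidyanathan and S.~K. Mitra.
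Polyphase networks, block digital filtering, LPTV systems, and
alias-free QMF banks: A unified approach based on pseudocirculants.
\emph{IEEE Trans. Acoustics, Speech, and Signal Processing}, 36(3), 1988.

\end{thebibliography}
}

\end{document}
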